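# Repairing the Monotonicity of Copeland Approval Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yang's CO-Approval, each vote is a tournament and approves its Copeland winners. The rule is not monotonic, but every violation involves a vote with tied Copeland winners. We ask whether the defect can be removed by treating only the close votes differently. We consider correspondences that are anonymous, neutral, monotonic and consistent in Young's sense, and that return the Copeland set on a single vote. We require them to select only CO-Approval winners, for any number of candidates, whenever there are at most $n$ votes and each has a Copeland winner who leads by at least $g$. We prove that the least $g$ for which this is possible is
$$\log_2 n+\log_2\log_2 n+O(1).$$
One explicit scoring rule attains this bound for all $n$. For the uncovered set, no correspondence with these four axioms even agrees with it on single votes.

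**Keywords:** approval; Copeland set; monotonicity; scoring rule

## 1. Introduction

A voter who compares candidates pair by pair may end up with a cyclic preference, that is, an arbitrary tournament. Yang [7] proposed to count such votes with the help of a tournament solution $\pi$. In *$\pi$-Approval*, a vote $T$ gives one point to each member of $\pi(T)$, and the highest totals win. For the top cycle (TC), the uncovered set (UC) and the Copeland set (CO), these rules are anonymous, neutral and consistent. Yang showed that, of the three, only TC-Approval is monotonic.

### 1.1 Motivation

TC-Approval treats every strongly connected vote as an abstention. CO-Approval makes much more use of such votes, so it is worth asking how serious its failure of monotonicity is.

At first sight the failure is only a matter of ties. Strengthening a candidate $c$ changes the difference between the Copeland scores of two other candidates by at most one. Hence, if a vote has a unique Copeland winner both before and after the change, its approval either stays where it was or moves to $c$. This suggests changing how nearly tied votes are counted and leaving the clear votes alone.

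*How large a lead must the Copeland winners of the votes have before a monotonic rule, keeping anonymity, neutrality and consistency, can follow CO-Approval?*

### 1.2 Our Contribution

No constant lead suffices. For $n$ votes and an unrestricted number of candidates, the answer is $\log_2 n+\log_2\log_2 n+O(1)$ among rules that return the Copeland set on a single vote (Theorems 3–5). The upper bound comes from a scoring rule that gives small bonuses to candidates who beat a Copeland winner. The lower bound holds for all correspondences with the stated axioms.

We also show that Yang's exclusive monotonicity is necessary for a tournament solution to have *any* monotonic extension to many voters, in the sense of Section 2. This rules out the uncovered set (Theorem 1). Finally, a monotonic scoring rule that extends the Copeland set must give up the majority criterion (Theorem 2). Table 1 gives a summary.

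| $\pi$ | $\pi$-Approval is monotonic [7] | A monotonic extension exists | Lead needed to follow $\pi$-Approval on $n$ votes |
|---|---|---|---|
| TC | yes | yes | none |
| UC | no | **no** | – |
| CO | no | yes | $\boldsymbol{\log_2 n+\log_2\log_2 n+O(1)}$ |

*Table 1: The bold entries are proved in this paper.*

Apart from [7], the closest work concerns scoring rules on unusual ballots. Adding up the Copeland scores of all votes gives Borda's method for intransitive preferences, characterized by Nitzan and Rubinstein [4]. It is monotonic, but it lets one large lead outweigh several smaller ones. The link between consistency and scoring rules is due to Smith [6] and Young [8], and was extended to abstract ballots by Myerson [3] and Pivato [5]. Our Lemma 2 adapts their separation argument. Endriss and Fioravanti [2] characterize extensions of Plurality to partial orders. Brandt and Lederer [1] characterize the top cycle by strategyproofness when votes are linear orders. We know of no earlier bound on the lead studied here.

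## 2. Preliminaries

**Tournament.** A tournament on a finite set $\mathcal C$ of candidates has exactly one arc between any two candidates. We write $x\succ y$ if $x$ *beats* $y$. A *source* beats everyone else. The uncovered set $UC(T)$ consists of the candidates who reach all others by paths of length at most two.

The *gap* $\gamma_x$ is the indegree of $x$ minus the minimum indegree. The candidates with gap $0$ are the *leaders*, and they form the Copeland set $CO(T)$. The *lead* of $T$ is the second smallest entry in the list of gaps, so it is $0$ if there are several leaders. To *strengthen* $c$ is to reverse any number of arcs that enter $c$.

**Election.** An election is a nonempty list of tournaments on $\mathcal C$, called votes, and $+$ denotes concatenation. A correspondence $\varphi$ assigns a nonempty set of winners to every election on every finite candidate set. It is

- *anonymous* if the order of the votes is irrelevant;
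- *neutral* if it commutes with renaming the candidates;
- *monotonic* if a winner still wins after being strengthened in any of the votes;
- *consistent* if $\varphi(\mathcal E+\mathcal E')=\varphi(\mathcal E)\cap\varphi(\mathcal E')$ whenever this intersection is nonempty.

This is Young's form of consistency. The definition in [7] asks for one inclusion only, but every $\pi$-Approval satisfies the equality. The *majority criterion* requires that a candidate who is the source of more than half of the votes wins.

**Extensions and Repairs.** An *extension* of $\pi$ is an anonymous, neutral and consistent correspondence that returns $\pi(T)$ on the election with the single vote $T$.

An *$(n,g)$-repair* is a monotonic extension $\varphi$ of CO such that $\varphi(\mathcal E)$ contains only CO-Approval winners whenever $\mathcal E$ has at most $n$ votes, each with lead at least $g$. Thus a repair may break ties between CO-Approval winners. Theorem 4 shows that this freedom is necessary.

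**Score Functions.** A *score function* assigns a real number $s_x(T)$ to each candidate $x$ in each vote $T$, and is invariant under renaming the candidates. Its *scoring rule* selects the candidates with the largest total score. This rule is anonymous, neutral and consistent. We call $s$ *monotonic* if strengthening $c$ never decreases $s_c-s_x$, for any $x$. In that case the scoring rule is monotonic as well.

## 3. Axiomatic Properties

Following [7], $\pi$ is *TS-exclusive monotonic* if $c\in\pi(T')\subseteq\pi(T)$ whenever $T'$ arises from $T$ by strengthening some $c\in\pi(T)$. This is one of the two conditions in Yang's characterization of monotonic $\pi$-Approval for Condorcet consistent $\pi$. We first show that it does not depend on counting by approvals.

**Theorem 1.** *If $\pi$ has a monotonic extension, then $\pi$ is TS-exclusive monotonic. In particular, UC has no monotonic extension.*

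*Proof.* Let $\varphi$ be such an extension, and let $T'$ arise from $T$ by strengthening $c\in\pi(T)$. Let $\mathcal E$ contain every tournament on $\mathcal C$ except $T$, once each. By anonymity and neutrality, $\varphi(\mathcal E+T)=\mathcal C$. By monotonicity, $c\in\varphi(\mathcal E+T')$. Applying consistency twice gives
$$\pi(T')=\varphi(\mathcal E+T+T')=\varphi(\mathcal E+T')\cap\pi(T).$$
Hence $c\in\pi(T')\subseteq\pi(T)$.

Now let $T^*$ have the arcs $x\succ y$, $x\succ w$, $y\succ z$, $y\succ w$, $z\succ x$ and $w\succ z$. Then $UC(T^*)=\{x,y,z\}$, but strengthening $z$ against $y$ brings $w$ into the uncovered set. ∎

The same tournament explains why our repair will not satisfy the majority criterion.

**Theorem 2.** *No scoring rule that is a monotonic extension of CO satisfies the majority criterion.*

*Proof.* Suppose that the rule of $s$ does. Let $\lambda>0$ be the largest score difference within a vote on four candidates. Let $S$ be a vote with source $a$, and let $b\ne a$. Take $r+1$ copies of $S$ and $r$ copies of a vote with $s_b-s_a=\lambda$. Since $a$ wins for every $r$, we get $s_a(S)-s_b(S)=\lambda$. So the rule is Plurality on votes that have sources.

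Let $S$ be $T^*$ with the arc $z\succ x$ reversed, so that $x$ is its source. Add two votes with source $y$ and two with source $z$. Then $y$ and $z$ tie as winners. Strengthen $z$ by replacing $S$ with $T^*$. Since $CO(T^*)=\{x,y\}$, we have $s_y(T^*)>s_z(T^*)$, and $z$ now loses. ∎

## 4. The Lead Needed for a Repair

### 4.1 A Monotonic Scoring Rule

We define scores on all *oriented graphs*, which have at most one arc between any two candidates. Gaps, leaders and the lead are defined from indegrees as before.

**Base points.** Let $\delta(0)=\delta(1)=3$, and let $\delta(j)=\min\{1,2^{4-j}\}$ for $j\ge2$. Put $p(j)=\sum_{i\ge j}\delta(i)$. The values $p(0),p(1),\dots$ are
$$10,\ 7,\ 4,\ 3,\ 2,\ 1,\ \tfrac12,\ \tfrac14,\ \dots$$
Candidate $x$ gets the score $s_x=p(\gamma_x)+B_x$, where $B_x$ is the following bonus.

**Bonus.** If $x$ beats no leader, then $B_x=0$. Otherwise choose a leader $a$ with $x\succ a$. For $z\notin\{a,x\}$, let $\gamma^x_z=\gamma_z-1$ if $x\succ z$, and $\gamma_z^x=\gamma_z$ otherwise. Let $N^x_j$ be the number of such $z$ with $\gamma_z^x\le j$. Define
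$$A_x=\sum_{j\ge3}2^{3-j}\min\{N_j^x,\,j-2\},\qquad R_x=\max\Big\{0,\ 4-\gamma_x,\ \max_{z\notin\{a,x\}}(4-\gamma_z^x)\Big\},$$
$$H_x=\max\{R_x,\min\{2,A_x\}\},\qquad B_x=\min\{H_x,\ 3-\delta(\gamma_x)\}.$$
Equivalently, a candidate who beats a leader has the score
$$s_x=\min\{p(\gamma_x)+H_x,\ p(\gamma_x+1)+3\}.\tag{1}$$

We use three consequences of the definition.

- If the lead is at most $1$ and $x$ beats a leader, then $R_x\ge3$ and $B_x=3-\delta(\gamma_x)$. In particular, the choice of $a$ never matters.
- If $\gamma_x\le1$, then $B_x=0$. Leaders therefore get $10$ points, and all others get at most $7$.
- If $N^x_3\ge1$, then $A_x\ge2$.

**Lemma 1.** *Delete an arc $d\succ c$ from an oriented graph, and let $\Delta_x$ be the resulting change in $s_x$. Then $\Delta_c\ge\Delta_x\ge\Delta_d$ for all $x$.*

*Proof.* Primes denote values after the deletion. Only the indegree of $c$ changes.

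**Case 1. $c$ is a leader before the deletion.**

Afterwards $c$ is the only leader, $\Delta_c=0$, and every other gap has grown by one. A candidate $x$ who beats $c$ afterwards also did so before. Choosing $a=c$ both times gives $H'_x\le H_x$. By (1), no score increases. Since $d$ loses its bonus,
$$-\Delta_d=\delta(\gamma_d)+B_d.$$
It remains to show that no $x\notin\{c,d\}$ loses more. If the lead was at most $1$, then $d$ loses $3$, and $x$ loses at most $\delta(\gamma_x)+B_x\le3$.

Suppose that the lead was at least $2$. Define $A_x,R_x,H_x$ with $a=c$ for every $x\neq c$, whether or not $x$ beats $c$. Since $3-\delta(j)$ is nondecreasing in $j$,
$$-\Delta_x\le\delta(\gamma_x)+H_x-H'_x\qquad(x\notin\{c,d\}).\tag{2}$$
The new value of $N_j^x$ is $N^x_{j-1}$, so
$$A'_x\ \ge\ \sum_{j\ge4}2^{3-j}\min\{N^x_{j-1},\,j-3\}\ =\ A_x/2.\tag{3}$$
Also $R'_x\ge R_x-1$. Hence $H_x-H'_x\le1$, and $x$ loses at most $2$.

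If the lead was $2$ or $3$, then $d$ loses $\min\{3,\delta(\gamma_d)+H_d\}\ge2$. Indeed, either $\gamma_d\le3$, so that $\delta(\gamma_d)=1$ and $R_d\ge1$, or else $N_3^d\ge1$, so that $A_d\ge2$.

Finally, let the lead be at least $4$. Then $R_x\le1$, with equality only if $N_3^x\ge1$. So $H_x=\min\{2,A_x\}$ for all $x\ne c$. Let $N_j$ count the candidates other than $c$ with gap at most $j$, and let $[\,\cdot\,]$ denote an indicator. For $j\ge4$ we have $N^x_{j-1}\le N_j-[\gamma_x\le j]$ and $N_j\le N_j^d+[\gamma_d\le j]$. Therefore
$$[\gamma_x\le j]+\min\{N^x_{j-1},j-3\}\ \le\ \min\{N_j,j-2\}\ \le\ [\gamma_d\le j]+\min\{N_j^d,j-2\}.$$
Multiplying by $2^{3-j}$ and summing over $j\ge4$ gives
$$\delta(\gamma_x)+A_x/2\le\delta(\gamma_d)+A_d.$$
By (3) we have $H_x'\ge H_x/2$. So (2) yields
$$-\Delta_x\le\min\{2,\ \delta(\gamma_d)+A_d\}\le\delta(\gamma_d)+\min\{2,A_d\}=-\Delta_d.$$

**Case 2. The gap of $c$ falls from $j+1$ to $j\ge0$.**

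All other gaps stay the same, and we keep the chosen leaders. The value $\gamma^d_c$ equals $j$ both before and after, and $d$ beats no new leader. Hence $\Delta_d=0$. For $x\notin\{c,d\}$, the value $\gamma^x_c$ falls by one to some $t\in\{j-1,j\}$, so $\Delta_x\ge0$. If $j=0$, then $\Delta_c=3\ge B'_x\ge\Delta_x$, as required.

Let $j\ge1$, so that the set of leaders is unchanged. The value $R_x$ grows by at most $1$, and not at all if $t\ge4$. The value $A_x$ grows by at most $2^{3-t}$, and not at all if $t\le2$. Thus
$$\Delta_x\le\min\{1,\delta(j)\}.$$
If $c$ beats no leader, then $\Delta_c=\delta(j)$. If $c$ beats a leader $a$, then $H_c'\ge H_c$, so $\Delta_c\ge\delta(j)$ provided that $B'_c=H'_c$.

This leaves $B'_c<H'_c$. Here (1) gives $\Delta_c\ge\delta(j+1)$, which equals $1$ if $j\le3$. If $j\ge4$, then $H'_c>2$, so $R'_c\ge3$. Hence some $z\notin\{a,c\}$ has $\gamma_z\le2$. Every $x\notin\{c,d\}$ that beats a leader then has $H_x=R_x\ge2$. Since $t\ge3$, this value does not change, and $\Delta_x=0\le\Delta_c$. ∎

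**Theorem 3.** *The scoring rule of $s$ is an $(n,g)$-repair for all positive integers $n,g$ with $n\le 2^g/(4g)$.*

*Proof.* Let $T'$ arise from a tournament $T$ by reversing $d\succ c$, and let $G$ arise by deleting that arc. Applying Lemma 1 to $T$ and to $T'$ gives, for every $x$,
$$s_c(T)-s_x(T)\le s_c(G)-s_x(G)\le s_c(T')-s_x(T').$$
So $s$ is monotonic. Exactly the leaders get the highest score, so the rule extends CO.

The assumption on $n$ forces $g\ge4$. In a vote with lead at least $g$, a candidate $x$ other than the leader has $N_j^x=0$ for $j<g-1$, and $B_x\le A_x$. Thus
$$0\le s_x\le p(g)+\sum_{j\ge g-1}2^{3-j}(j-2)=32(g-1)2^{-g}.$$
Over at most $2^g/(4g)$ such votes, each total equals ten times the CO-Approval score plus a number in $[0,8)$. Every winner is therefore a CO-Approval winner. ∎

### 4.2 A Matching Lower Bound

Fix $g$. Let $\mathcal D_m$ be the set of tournaments on $\{1,\dots,m\}$ that have lead at least $g$ or minimum indegree at least $g$. We first pass from correspondences to scores, by the method of [3, 5, 8].

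**Lemma 2.** *Let $\varphi$ be a monotonic extension of CO. For all large $m$ there is a monotonic score function $s$ on $\mathcal D_m$ such that every winner of an election with votes in $\mathcal D_m$ has the largest total score. Moreover, the maximum of $s_x(T)-s_y(T)$ is $1$, and it is attained by a vote with leader $x$ and lead at least $g$.*

*Proof.* Represent elections by vectors of vote counts in $\mathbb Q^{\mathcal D_m}$. Everyone wins the all-ones election $\mathbf 1$. For a rational vector $v$, put $\varphi(v)=\varphi(qv+t\mathbf 1)$, where $q,t$ are positive integers that make the argument an election. By consistency this is well defined, and it remains neutral and consistent.

Let $W_x=\{v:x\in\varphi(v)\}$ and $W_x^\circ=\{v:\varphi(v)=\{x\}\}$. Both sets are closed under sums and positive rational multiples, and $W_x+W_x^\circ\subseteq W_x^\circ$. For large $m$, the set $W_x^\circ$ contains a single vote with lead at least $g$.

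Fix $a\ne b$. No rational convex combination of points of $W_a^\circ-W_b$ is zero, and hence no real one is. So some nonzero real linear functional $\psi$ is nonnegative on $W_a^\circ-W_b$. By scaling, $\psi\ge0$ on $W_a$ and $\psi\le0$ on $W_b$. The finitely many sets $W_x$ are renamed copies of each other and cover the space, so $W_a$ spans it. Thus $\psi(v_0)>0$ for some $v_0\in W_a$.

With $\sigma$ ranging over permutations of the candidates, define for $x\ne y$
$$\psi_{xy}(v)=\sum_{\sigma x=a,\ \sigma y=b}\psi(\sigma v)-\sum_{\sigma x=b,\ \sigma y=a}\psi(\sigma v),\qquad P_x=\sum_{\sigma a=x}\sigma v_0.$$
These functionals commute with renaming, $\psi_{yx}=-\psi_{xy}$, and $\psi_{xy}\ge0$ on $W_x$. We have $\psi_{xy}(P_x)>0$, and we rescale so that this value is $1$. By symmetry, $\psi_{xy}(P_z)=0$ for $z\notin\{x,y\}$.

We claim that $\psi_{xy}+\psi_{yz}+\psi_{zx}=0$ for distinct $x,y,z$. Otherwise the sum is negative at some rational $v$. After adding rational multiples of $P_x$ and $P_y$, all three terms are negative. Adding a large multiple of $P_x+P_y+P_z$ keeps them so and makes $\psi_{wx}$ negative for every other $w$. Then nobody wins, a contradiction.

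Hence $s_x=\frac1m\sum_{y\ne x}\psi_{xy}$ satisfies $s_x-s_y=\psi_{xy}$, and winners have the largest total score.

Suppose that strengthening $c$ turns $T\in\mathcal D_m$ into $T'\in\mathcal D_m$ and that $\psi_{cx}(T')<\psi_{cx}(T)$. Choose a rational $\alpha$ with $\psi_{cx}(T')<-\alpha<\psi_{cx}(T)$. For large $M$, candidate $c$ is the only winner of $T+\alpha P_c+M(P_c+P_x)$, and $c$ loses when $T$ is replaced by $T'$. Clearing denominators and adding copies of $\mathbf1$ gives a violation of monotonicity. So $s$ is monotonic.

Finally, rescale $s$ so that the largest difference $s_x(T)-s_y(T)$ is $1$. If the maximizing $T$ has minimum indegree at least $g$, strengthen $x$ to a source. This gives lead at least $g$ and does not decrease the difference. The leader wins the one-vote election and so has the highest score. We may therefore take $x$ to be the leader. ∎

The next lemma is the core of the lower bound. A tie forces score differences that can at best halve with each further unit of lead, which accounts for the factor $2^{-g}$. Along a transitive chain of rivals these differences add up, which accounts for the factor $g$.

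**Lemma 3.** *Let $g$ be sufficiently large, and let $\varepsilon=g2^{-g}/33$. It is impossible that, for all large $m$, there is a monotonic score function on $\mathcal D_m$ with the following properties.*

- *(S1) In every vote, scores differ by at most $1$ and all leaders have the highest score.*
- *(S2) In every vote with leader $a$ and lead at least $g$, all $x,y\ne a$ satisfy $s_a-s_x\ge\frac12$ and $s_x-s_y\le\varepsilon$.*

*Proof.* Suppose that such functions exist. We first average out all but finitely many candidates.

**Patterns.** A *pattern* is a finite tournament $Q$ in which some candidates are *marked*. Each marked $z$ has an integer *offset* $o(z)$. For large $m$, extend $Q$ randomly to a tournament $T$ on $m$ candidates as follows.

1. Draw an integer $\kappa$ uniformly from $[m/3,\ m/3+\sqrt m]$.
2. Independently for each marked $z$, choose a uniformly random set of $\kappa+o(z)-\mathrm{indeg}_Q(z)$ candidates outside $Q$. These beat $z$, and $z$ beats the other outside candidates.
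3. Orient all remaining pairs by independent fair coins.

A marked $z$ has indegree exactly $\kappa+o(z)$. With probability $1-o(1)$, all other indegrees are $m/2+o(m)$. In that event $T\in\mathcal D_m$, and the leaders are the marked candidates of smallest offset.

For $x,y\in Q$, define
$$D_Q(x,y)=\lim_m\ \mathbb E\,[s_x(T)-s_y(T)].$$
Here the difference is read as $0$ if $T\notin\mathcal D_m$. There are countably many patterns and all values lie in $[-1,1]$, so we can take every limit along one common subsequence. Clearly $D_Q(x,y)+D_Q(y,z)=D_Q(x,z)$, and $D$ is invariant under isomorphisms of patterns.

**Claim.**

- (a) Adding the same integer to all offsets does not change $D$.
- (b) Deleting an unmarked candidate $v\notin\{x,y\}$ from the pattern does not change $D(x,y)$.
- (c) Reversing an arc $d\succ c$ of $Q$ does not decrease $D(c,y)$, if we also lower $o(c)$ by one and raise $o(d)$ by one where these are defined.
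- (d) Marking an unmarked candidate $z$, with any offset, does not decrease $D(z,y)$.

*Proof of the claim.* For (a), a fixed shift changes the law of $\kappa$ by $o(1)$ in total variation.

For (b), extend $Q-v$ randomly, and let $X$ be the fraction of outside candidates whose arcs to $Q-v$ agree with those of $v$. Given $\kappa$, one fixed outside candidate agrees with probability $\theta+o(1)$, where $\theta>0$ is a product of factors $\frac12$, $\frac13$ and $\frac23$. Two fixed ones both agree with probability $\theta^2+o(1)$. These estimates are uniform in $\kappa$, so $X/\mathbb E[X\mid\kappa]\to1$ in $L^1$.

Given $\kappa$, conditioning on a fixed outside candidate agreeing yields exactly the random extension of $Q$. Since $Y=s_x(T)-s_y(T)$ is invariant under permuting the outside candidates,
$$\mathbb E_Q[Y\mid\kappa]=\mathbb E_{Q-v}[XY\mid\kappa]\,\big/\,\mathbb E_{Q-v}[X\mid\kappa].$$
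As $|Y|\le1$, part (b) follows.

For (c), the sets in step 2 keep their sizes. We can use the same random choices for both patterns and apply monotonicity.

For (d), order the outside candidates at random and let an initial segment beat $z$. Its length is binomial with mean $m/2-O(1)$ if $z$ is unmarked, and it is $\kappa+O(1)$ if $z$ is marked. With probability $1-o(1)$, marking therefore strengthens $z$. This proves the claim.

**Chains of rivals.** For $k\ge1$, let $Q_k(j)$ consist of marked candidates $a,z_1,\dots,z_k$, each of whom beats all those listed earlier. The offset of $a$ is $0$, and all other offsets are $j$. Let $Q_k(i,j)$ have one more marked candidate $z$, who has offset $i$ and beats all the others. Note that $Q_k(j,j)=Q_{k+1}(j)$.

A *probe* is an unmarked candidate added to one of these patterns. We write $\top$ for a probe that beats all marked candidates and $\bot$ for one that beats none. We write $\langle a\rangle$ and $\langle a,z\rangle$ for probes that beat exactly the listed marked candidates. By additivity and (b), arcs between probes and the presence of further probes do not affect $D$, so we omit probes from subscripts. Define
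$$F_k(j)=D_{Q_k(j)}(\top,\bot),\qquad U_k(i,j)=D_{Q_k(i,j)}(z,\bot),\qquad V_k(i,j)=D_{Q_k(i,j)}(z,a).$$

Let $Q$ be one of these patterns, and let $Q^+$ be $Q$ with all offsets except that of $a$ raised by one. There are two ways to reach $Q^+$ by changing the arcs of the probe $\langle a\rangle$. It can lose to $a$ and become $\bot$, after which we shift the offsets by (a). Or it can beat all the other marked candidates and become $\top$. By (c), for any other candidate or probe $y$,
$$D_Q(y,\langle a\rangle)\le D_{Q^+}(y,\bot),\qquad D_Q(\langle a\rangle,y)\le D_{Q^+}(\top,y).\tag{4}$$

Unmarking $z$ turns it into a probe $\top$ of $Q_k(j)$. So (d) and (4) give
$$D_{Q_k(i,j)}(z,\top)\ge0,\tag{5}$$
$$D_{Q_k(i,j)}(z,\langle a,z\rangle)\ge D_{Q_k(j)}(\top,\langle a\rangle)\ge F_k(j)-F_k(j+1).\tag{6}$$

Now write $D(x,y)=D(x,\langle a\rangle)+D(\langle a\rangle,y)$ and apply (4) to both terms. Using also (5) in the second and fourth lines, we get
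$$F_k(j)\le2F_k(j+1),\tag{7}$$
$$U_k(i,j)\le2U_k(i+1,j+1),\tag{8}$$
$$U_k(j,j)\le U_k(j+1,j+1)+F_{k+1}(j+1),\tag{9}$$
$$V_k(i,j)\le U_k(i+1,j+1)+V_k(i+1,j+1).\tag{10}$$

We can also strengthen $\langle a\rangle$ against $z$ alone. By (c) and (6),
$$D_{Q_k(i,j)}(\langle a\rangle,\bot)\le D_{Q_k(i+1,j)}(\langle a,z\rangle,\bot)\le U_k(i+1,j)-F_k(j)+F_k(j+1).$$
Adding the first inequality of (4) with $y=z$ yields
$$U_k(i,j)\le U_k(i+1,j+1)+U_k(i+1,j)-F_k(j)+F_k(j+1).\tag{11}$$

**Rescaling.** Put
$$K=2^g\varepsilon=g/33,\qquad f_k(j)=2^jF_k(j),\qquad u_k(i,j)=2^iU_k(i,j).$$
By (7) and (8), $f_k$ is nondecreasing and $u_k(i,j)\le u_k(i+1,j+1)$. Apply (S1) at first argument $0$ and (S2) at first argument $g$. This shows that
$$f_k(i),\ u_k(i,j)\in[-1,K]\qquad\text{for }0\le i\le g\text{ and }j\ge i.$$

Let $h=\lceil2\log_2g\rceil$ and $L=\lfloor g/4\rfloor$. We have $V_k(0,h)=0$ by (S1), and $V_k(g,g+h)\le-\frac12$ by (S2). Iterating (10) gives, for $1\le i\le g$,
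$$\tfrac12\le\sum_{t=1}^g2^{-t}u_k(t,t+h)\le(1-2^{-i})\,u_k(i,i+h)+2^{-i}K.$$
Define $e_k(i,j)=u_k(i,j)-2^{i-j}f_k(j)$. It follows that
$$e_k(i,i+h)\ge\tfrac12-2^{-L}K-2^{-h}K=\tfrac12-o(1)\qquad(L<i\le2L).\tag{12}$$
From here on, $o(1)$ refers to $g\to\infty$ and is uniform in $k$. Inequality (11) becomes
$$e_k(i,j)\le\tfrac12e_k(i+1,j+1)+\tfrac12e_k(i+1,j)+2^{i-j}\big(f_k(j+1)-f_k(j)\big).\tag{13}$$

**A random walk.** Choose $I$ uniformly from $\{L+1,\dots,2L\}$ and start at $(i,j)=(I,I+h)$. At each step a fair coin moves the walk to $(i+1,j+1)$ or to $(i+1,j)$. Let $(J,J)$ be the first point with $i=j$. We stop the walk there, or earlier if $j$ reaches $g$. The walk does not depend on $k$.

Given the coins, the second coordinate of the unstopped walk at any fixed time is uniform on $L$ consecutive integers, and so is $J$. If $Y$ is such a variable and $\xi:\{0,\dots,g\}\to[-1,K]$ is nondecreasing, then telescoping gives
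$$\mathbb E\big[\xi(Y+1)-\xi(Y);\ Y<g\big]\le(K+1)/L.\tag{14}$$

Apply (13) at every step until the walk stops. The unstopped walk spends two steps on average at each positive value of $j-i$ up to $h$. So the weights $2^{i-j}$ before it meets the diagonal have expected sum at most $2$. By (14), the last terms of (13) contribute at most $2(K+1)/L$ in expectation.

If $J\ge g$, then $j$ must grow at least $g-2L-h\ge L$ times before the diagonal is met. Hence fewer than $h$ of the first $L$ steps leave $j$ unchanged. This has probability at most $L^h2^{-L}=o(1/g)$. The final value of $e_k$ is at most $K+1$, so this event contributes at most $o(1)$.

If $J<g$, the final value is $u_k(J,J)-f_k(J)$. By (9),
$$u_k(J,J)\le f_{k+1}(J)+\big(u_k(J+1,J+1)-u_k(J,J)\big)+\big(f_{k+1}(J+1)-f_{k+1}(J)\big).$$
By (14), each of the two brackets contributes at most $(K+1)/L$ in expectation.

Put $\mu_k=\mathbb E[f_k(J);\,J<g]$. Combining these estimates with (12), we obtain
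$$\mu_{k+1}-\mu_k\ \ge\ \frac12-\frac{4(K+1)}L-o(1)\ =\ \frac12-\frac{16}{33}-o(1).$$
For large $g$, the right side is a positive number independent of $k$. This is impossible, because $\mu_k\in[-1,K]$ for all $k$. ∎

**Theorem 4.** *For all sufficiently large $g$, an $(n,g)$-repair exists only if $n\le100\cdot2^g/g$. Moreover, for no $g$ does a monotonic extension of CO coincide with CO-Approval on all elections with at most three votes, each with lead at least $g$.*

*Proof.* Suppose that $\varphi$ is an $(n,g)$-repair with $n>100\cdot2^g/g$. For large $g$, the number $r=\lfloor(n-1)/3\rfloor$ is at least $1/\varepsilon$. Take $s$ from Lemma 2. It satisfies (S1), because $\varphi$ extends CO. For $x\ne y$, let $T_{xy}$ be a vote with leader $x$, lead at least $g$, and $s_x-s_y=1$.

Let $T$ have leader $a$ and lead at least $g$, and let $x,y\ne a$ be distinct.

- The election $2T+T_{xa}$ has the unique CO-Approval winner $a$. Hence $s_a(T)-s_x(T)\ge\frac12$.
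- The election $rT+rT_{xy}+(r+1)T_{yx}$ has at most $n$ votes and the unique CO-Approval winner $y$. Hence $s_x(T)-s_y(T)\le1/r\le\varepsilon$.

So (S2) holds, contradicting Lemma 3.

For the second statement we may increase $g$, since this only weakens the requirement. The first election above has three votes, so its conclusion still holds. Both $x$ and $y$ must win $T+T_{xy}+T_{yx}$, which gives $s_x(T)=s_y(T)$. Again (S2) holds, contradicting Lemma 3. ∎

An $(n,g)$-repair is also an $(n,g+1)$-repair. Theorems 3 and 4 therefore give our main result.

**Theorem 5.** *The least $g$ for which an $(n,g)$-repair exists is $\log_2n+\log_2\log_2n+O(1)$ as $n\to\infty$.*

## 5. Concluding Remarks

CO-Approval violates monotonicity only through tied votes. Nevertheless, every monotonic extension of the Copeland set overrules it in some election with at most $n$ votes in which all leads are at least $\log_2n+\log_2\log_2n-O(1)$. The rule of Section 4.1 is optimal in this respect, up to the additive constant.

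Consistency is what carries the defect so far from the ties. Without it, we could declare $c$ a winner of $\mathcal E$ if $\mathcal E$ arises, by strengthening $c$, from an election that $c$ wins under CO-Approval. This correspondence is anonymous, neutral and monotonic, and it returns the Copeland set on single votes. It equals CO-Approval whenever all leads are at least $2$, because weakening $c$ cannot then change the Copeland set of a vote led by another candidate.

Two questions remain. First, our lower bound lets the number of candidates grow without limit, and we do not know how many are needed for the term $\log_2\log_2n$ to appear. Second, we do not know whether every neutral, TS-exclusive monotonic tournament solution has a monotonic extension, which would be the converse of Theorem 1.
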